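# Thompson Sampling with Wasserstein Error: Sharp Thresholds for Bandits and an Extension to Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) is often run with an approximate sampler, such as a Langevin chain, whose accuracy is certified in Wasserstein distance. The Langevin posterior sampling lemma of Karbasi, Kuang, Ma and Mitra (2023) adds this distance to the regret at every step, so it needs the error to vanish like $t^{-1/2}$ in every direction. We determine how far this requirement can be relaxed.

Consider $d$-dimensional linear bandits with smooth, strongly log-concave posteriors, and let $\varepsilon\le\sqrt d$ be the $W_\infty$ error in units of the posterior width. We prove that the error multiplies the $\tilde O(d\sqrt T)$ Bayesian regret bound by at most $\exp(O((\varepsilon^4d)^{1/3}))$, using logarithmically many batches. A Gaussian construction attains this exponent as soon as it exceeds a multiple of $\log d$. The critical accuracy is therefore $d^{-1/4}$, up to a power of $\log d$, and does not depend on $T$. For fixed finite $p$, the worst-case cost of $W_p$ error is $T\varepsilon^pd^{(p-1)/4}$ up to logarithms. We extend the upper bound to average-reward MDPs with unknown rewards and transitions.

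## 1 Introduction

| Work | Error of the sampler | Effect on regret |
|---|---|---|
| Karbasi et al. (2023) | Euclidean $W_1\le\delta_t$ | adds $\sum_t\delta_t$ |
| Jorge et al. (2024) | KL $\le\delta_k$ in episode $k$ | adds order $\sum_k\sqrt{\delta_k}$ |
| Huang et al. (2024) | two bounded $\alpha$-divergences | keeps frequentist $\tilde O(d^{3/2}\sqrt T)$ |
| This paper (Theorems 2, 3) | relative $W_\infty\le\varepsilon\le\sqrt d$ | factor $\exp(\Theta((\varepsilon^4d)^{1/3}))$ |
| This paper (Theorem 5) | relative $W_p\le\varepsilon$, fixed $p$ | adds $\tilde\Theta(T\varepsilon^pd^{(p-1)/4})$ |
| This paper (Theorem 6) | count-weighted error $\tilde O((SA)^{-1/4})$ | keeps $\tilde O(DS\sqrt{AT})$ |

*Table 1: The cost of approximate sampling. Here $T$ is the horizon, $d$ the dimension, and $S,A,D$ the number of states, number of actions and diameter of an MDP. The theorems give the parameter ranges of the lower bounds.*

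The Bayesian analysis of TS rests on the fact that a posterior draw has the same conditional law as the truth. An approximate sampler breaks this identity. Karbasi et al. (2023) repair it with their Langevin posterior sampling lemma. If the optimal value $J$ is 1-Lipschitz, $\theta$ is drawn from the posterior $\rho$, and $\tilde\theta$ from an approximation $\tilde\rho$, then

$$|\mathbb E J(\theta)-\mathbb E J(\tilde\theta)|\le W_1(\rho,\tilde\rho).\tag{1}$$

Their sampling guarantees have a different form from the one that (1) needs. A parameter observed $n$ times is sampled with error proportional to $1/\sqrt n$, the width of its posterior. A good learner deliberately leaves some directions almost unexplored. In those directions such an error does not shrink, and (1) charges for it $T$ times.

We ask when accuracy *relative to the posterior width* is enough. The answer comes from convex geometry. A sampler stops exploration by pushing optimistic draws back into a sublevel set of $J$. When this set is convex, the amount of mass that a short push can move is limited by reverse isoperimetry. Our contributions are as follows.

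- **A multiplicative replacement for (1).** Theorem 1 compares the upper tails of $J(\theta)$ and $J(\tilde\theta)$ for convex piecewise linear $J$. It requires only a bounded Hessian of the log-density.
- **The threshold for bandits.** Theorems 2 and 3 determine the exponent of the worst-case regret inflation, up to absolute constants, jointly in the error, the dimension and the number of actions. Relative error $d^{-1/4}$ is harmless. Any fixed relative error can cost $\exp(\Omega(d^{1/3}))$.
- **The cost of every $W_p$ guarantee.** Theorem 5 shows that the linear dependence in (1) is tight for $p=1$ and improves to exactly $\varepsilon^p$ for larger $p$.
- **Reinforcement learning.** Theorem 6 shows that count-relative accuracy suffices in tabular average-reward MDPs when the reward posterior is smooth. An example shows that it does not suffice when rewards are known.

## 2 Problem Setting

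Throughout, $d,N,T\ge2$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$.

### 2.1 Stochastic Linear Bandits

There are at most $N$ actions. Action $a$ has a known offset $b_a\in\mathbb R$ and a known feature $x_a\in\mathbb R^d$ with $\|x_a\|\le1$. Its reward is $b_a+\langle x_a,\theta^*\rangle$ plus independent mean-zero noise.

**Assumption 1.** The prior has density $e^{-U_0}$ and the noise has density $e^{-\psi}$. Both potentials are $C^2$, with $\kappa^{-1}I\preceq\nabla^2U_0\preceq I$ and $\kappa^{-1}\le\psi''\le1$.

Let $J(\theta)=\max_a(b_a+\langle x_a,\theta\rangle)$. The Bayesian regret is

$$R_B(T)=\mathbb E\sum_{t=1}^T\big(J(\theta^*)-b_{a_t}-\langle x_{a_t},\theta^*\rangle\big).$$

Rewards are delivered at the ends of batches. Let $V=I+\sum x_{a_\tau}x_{a_\tau}^\top$, summed over the rounds whose rewards have been delivered. The current posterior $\rho=e^{-U}$ satisfies

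$$\kappa^{-1}V\preceq\nabla^2U\preceq V.\tag{2}$$

Thus $\|\cdot\|_V$ measures distance in units of the posterior width.

**Definition.** For $p\in[1,\infty]$, a sampler is *$(\varepsilon,p)$-accurate* if, after every history, its output $\tilde\theta$ can be coupled with an exact draw $\theta\sim\rho$ so that $\|\tilde\theta-\theta\|_V$ has $L^p$ norm at most $\varepsilon$.

The exact draw is only a device of the analysis. Couplings are taken measurable in the history and conditionally independent of $\theta^*$.

### 2.2 Infinite-horizon Markov Decision Processes

There are $S$ states and $A$ actions. The mean rewards form an unknown vector $\theta^*\in\mathbb R^{SA}$. Its prior and the reward noise satisfy Assumption 1, and $\|\mathbb E\theta^*\|_\infty\le1$. The transition kernel $P^*$ is unknown and independent of $\theta^*$. Its prior is arbitrary apart from the next assumption.

**Assumption 2.** The true kernel and all sampled kernels have diameter at most $D$, where $D\ge1$. That is, every state can be reached from every other in expected time at most $D$.

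The optimal average reward $J(\theta,P)$ and a bias function $h$ satisfy

$$J(\theta,P)+h(s)=\max_a\{\theta(s,a)+(Ph)(s,a)\}.\tag{3}$$

The Bayesian regret is $R_B(T)=\mathbb E\sum_{t\le T}(J(\theta^*,P^*)-\theta^*(s_t,a_t))$.

## 3 Related Work

Exact TS has Bayesian regret $\tilde O(d\sqrt T)$ in linear bandits (Russo and Van Roy, 2014), including under strongly log-concave priors and noise (Zhu et al., 2026). Phan et al. (2019) showed that a small constant error in one $\alpha$-divergence can cause linear regret. Huang et al. (2024) showed that bounding two suitable $\alpha$-divergences preserves the frequentist rate of inflated linear TS. A Wasserstein ball contains singular measures, so that result does not cover our setting.

Mazumdar et al. (2020) and Karbasi et al. (2023) handle Wasserstein error for independent arms by adding Gaussian noise to the output of the chain. In RL, the Bayesian analyses of Karbasi et al. (2023) and Jorge et al. (2024) are additive and need an error that vanishes with time. We know of no earlier result that identifies the Wasserstein accuracy which TS itself requires.

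Our passage from a probability of optimism to a regret bound follows Agrawal and Goyal (2013) and Abeille and Lazaric (2017). The idea that randomness in rewards can absorb errors in transitions appears in Russo (2019).

On the geometric side, Ball (1993) proved that convex sets have Gaussian perimeter $O(d^{1/4})$. Nazarov (2003) showed with random polytopes that this order is attained. His $O(\sqrt{\log N})$ bound for $N$ facets is presented by Klivans et al. (2008). Perimeter bounds for other measures are studied by Livshyts (2019) and Brazitikos et al. (2026). We borrow Nazarov's random polytope and his combination of normal and radial motions. We need to extend both to enlargements of finite size and to events of exponentially small probability. For the upper bound we also need non-Gaussian measures.

## 4 A Multiplicative Posterior Sampling Lemma

Define

$$\Psi=\varepsilon^2+\min\Big\{(\varepsilon^4d)^{1/3},\ \varepsilon\sqrt{\log N}\Big\},\qquad \gamma(z)=\min\Big\{(z(d+z))^{1/4},\ \sqrt{2(z+\log N)}\Big\},$$

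and put $\gamma_T=\gamma(2+\log T)$.

**Theorem 1.** Let $\theta$ have density $e^{-U}$ on $\mathbb R^d$, where $U$ is $C^2$ and $\|\nabla^2U\|_{\rm op}\le1$. Let $J$ be a maximum of at most $N$ affine functions. Suppose that $\|\tilde\theta-\theta\|\le\varepsilon$ almost surely. Then the following hold for every $v\in\mathbb R$.

(a) If $z>0$ and $\varepsilon\gamma(z)\le z/2$, then
$$\mathbb P(J(\theta)>v)\le2e^{4\varepsilon\gamma(z)}\,\mathbb P(J(\tilde\theta)>v)+2e^{-z}.$$

(b) For every $\varepsilon>0$,
$$\mathbb P(J(\theta)>v)\le4e^{C\Psi}\,\mathbb P(J(\tilde\theta)>v)^{3/4}.$$

The proof, in Appendix B, moves points outside $\{J\le v\}$ a further distance $\varepsilon$ away while losing little mass. Where the density falls slowly along the outward normal, we translate along that normal. Where it falls quickly, the map $x\mapsto x+t\nabla U(x)$ already moves the point far enough for a small $t$. The Jacobian of this second map cancels most of the fall in density.

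## 5 Batched Thompson Sampling for Bandits

### 5.1 Dynamic Doubling Batching Scheme

We use the determinant rule of Abbasi-Yadkori et al. (2011). It is the linear counterpart of the count-doubling rule in Karbasi et al. (2023).

> **Algorithm 1 (batched approximate TS).** For $t=1,\dots,T$:
>
> 1. Draw a fresh $\tilde\theta$ from the sampler, given the delivered rewards.
> 2. Play an action maximizing $b_a+\langle x_a,\tilde\theta\rangle$, breaking ties in a fixed order.
> 3. If $\det(I+\sum_{\tau\le t}x_{a_\tau}x_{a_\tau}^\top)>2\det V$, end the batch, collect its rewards and update $V$.

Every completed batch doubles $\det V$. There are therefore at most $1+d\log_2(1+T/d)$ batches.

### 5.2 Regret under Bounded Error

**Theorem 2 (upper bound).** Under Assumption 1, Algorithm 1 with any $(\varepsilon,\infty)$-accurate sampler satisfies
$$R_B(T)\le Ce^{C\Psi}\,d\sqrt{\kappa T\log T}.$$

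**Theorem 3 (lower bound).** Suppose that $\Psi\ge C\log d$ and $T\ge e^{C\Psi}$. There are an instance with at most $N$ actions and standard Gaussian prior and noise, and an $(\varepsilon,\infty)$-accurate sampler, for which
$$R_B(T)\ge e^{c\Psi}\,d\sqrt T.$$
This holds for any batching rule in Step 3, including fully sequential feedback.

**Discussion.** Suppose the number of actions is unrestricted and $\varepsilon\le\sqrt d$. Then $\Psi\asymp(\varepsilon^4d)^{1/3}$. An error $\varepsilon\le d^{-1/4}$ changes the regret bound by a constant factor at every horizon. A bound of the form $\mathrm{poly}(d)\sqrt{\kappa T\log T}$ holds for all instances and samplers **if and only if**
$$\varepsilon=O\big(d^{-1/4}\log^{3/4}d\big).$$
With polynomially many actions, the corresponding condition is $\varepsilon=O(\sqrt{\log d})$.

The sampler in Theorem 3 is adversarial. The theorem limits what can be deduced from a Wasserstein guarantee, and makes no claim about a particular Langevin chain. It also explains the value of the final Gaussian step used by Mazumdar et al. (2020) and Karbasi et al. (2023). Noise on the scale of the error removes the exponential factor.

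**Proposition 4.** Suppose that the output $\tilde\theta$ of an $(\varepsilon,\infty)$-accurate sampler is replaced by $\tilde\theta+\varepsilon V^{-1/2}Z$, with an independent $Z\sim\mathcal N(0,I)$. Under Assumption 1, Algorithm 1 then satisfies $R_B(T)\le C(\sqrt\kappa+\varepsilon)\,d\sqrt{T\log T}$.

### 5.3 Regret under Wasserstein-$p$ Error

**Theorem 5.**

(a) Under Assumption 1, suppose that the draw in round $t$ can be written as $\tilde\theta=\theta'+\zeta$, where $\|\theta'-\theta\|_V\le1/\gamma_T$ and, given the history, $\mathbb E\|\zeta\|\le\delta_t$. Then Algorithm 1 satisfies
$$R_B(T)\le Cd\sqrt{\kappa T\log T}+C\sum_{t\le T}\delta_t.$$
In particular, for $1\le p<\infty$, every $(\varepsilon,p)$-accurate sampler gives
$$R_B(T)\le Cd\sqrt{\kappa T\log T}+CT\varepsilon^p\gamma_T^{\,p-1}.$$

(b) Let $1\le p<\infty$, $d\ge C_p$ and $e^{-c_pd}\le\varepsilon\le d^{-C}$. There are a Gaussian instance with finitely many actions and an $(\varepsilon,p)$-accurate sampler such that, for all $T$ and all batching rules,
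$$R_B(T)\ge c_p\,T\varepsilon^p\big(d\log(1/\varepsilon)\big)^{(p-1)/4}.$$

**Discussion.** Taking $\theta'=\theta$ in (a) recovers the additive term given by (1). The improvement is that any part of the error below $1/\gamma_T$ posterior widths costs only a constant factor.

When $\log T=O(d)$, we have $\gamma_T=O((d\log T)^{1/4})$. For $\varepsilon=T^{-\Theta(1)}$ in the range of (b), the two linear terms therefore match up to constants depending on $p$. As a function of the horizon, the relative accuracy needed for $\sqrt T$ regret is $T^{-1/(2p)}$. For $p\ge\log T$, accuracy $1/(e\gamma_T)$ suffices.

## 6 Approximate Posterior Sampling for RL

### 6.1 The Algorithm

> **Algorithm 2.** Divide time into periods of length $\ell=\lceil\sqrt{T/(SA)}\rceil$. At the start of each period:
>
> 1. Collect all data and draw a model $(\tilde\theta,\tilde P)$ from the sampler.
> 2. Solve (3) for this model, and follow a policy attaining the maximum for the whole period.

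This algorithm communicates $O(\sqrt{SAT})$ times. We do not use static doubling, which needs further assumptions even with exact sampling, as Xu et al. (2022) point out.

Put $B=1+4\sqrt{\kappa\log T}$ and $H=2D(B+1)$. Let $n(s,a)$ be the current visit counts. We measure the distance between two models by

$$\Big(\sum_{s,a}(1+n(s,a))\big(|\tilde\theta(s,a)-\theta(s,a)|+H\|\tilde P(\cdot|s,a)-P(\cdot|s,a)\|_1\big)^2\Big)^{1/2}.\tag{4}$$

### 6.2 Regret under Count-weighted Error

**Theorem 6.** In the setting of Section 2.2, let $T\ge SA$, $z=2+\log T$ and $\eta=(z(SA+z))^{-1/4}$. Suppose that, for some $p\ge3\log T$, the sampler is always within $\eta/e$ of the posterior in the $W_p$ distance induced by (4). Then Algorithm 2 satisfies
$$R_B(T)\le CHS\sqrt{AT\log T}.$$

**Discussion.** A pair visited $n$ times only has to be sampled with error proportional to $1/\sqrt{1+n}$. The proportionality factor depends on $T$ only through logarithms. Although $J$ is not convex in $P$, a sampled model is equivalent to one with an *exactly* sampled kernel and slightly changed rewards. We then apply Theorem 1 to the rewards.

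Uncertainty in the rewards is essential here. Consider states $\{0,1\}$, initial state $0$, and a known reward equal to the state.

- A safe action leads to state $1$ with probability $1/2$.
- A risky action does so with probability $1/2+\zeta$ or $1/2-\zeta$, the two models being equally likely.

Let the sampler return the second model until the risky action has been tried, and be exact afterwards. Its error in (4) never exceeds $6H\zeta$. The risky action is never tried, so the regret is at least $\zeta T/2$. With known rewards and arbitrary transition priors, the linear cost in (1) therefore persists even under a $W_\infty$ guarantee.

## 7 Conclusion

For smooth posteriors and convex optimal values, the additive Langevin posterior sampling lemma can be replaced by a multiplicative one. In linear bandits the tolerated relative error is $d^{-1/4}$ up to logarithms, and larger errors cost $\exp(\Theta(\Psi))$. In tabular MDPs we prove only that a tolerance of order $(SA)^{-1/4}$ is sufficient. Our lower bound uses exponentially many actions with shared features, so it does not show that this tolerance is necessary in the tabular case.

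## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abeille, M. and Lazaric, A. (2017). Linear Thompson sampling revisited. *AISTATS*.
- Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.
- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 10.
- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Bartlett, P. and Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- Brazitikos, S., Giannopoulos, A., Hmadi, A., and Tziotziou, N. (2026). On the maximal perimeter of isotropic log-concave probability measures. arXiv:2602.03831.
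- Huang, Z., Lam, H., and Zhang, H. (2024). Bayesian bandit algorithms with approximate inference in stochastic linear bandits. arXiv:2406.14071.
- Jorge, E., Dimitrakakis, C., and Basu, D. (2024). Isoperimetry is all we need: Langevin posterior sampling for RL with sublinear regret. arXiv:2412.20824.
- Karbasi, A., Kuang, N. L., Ma, Y.-A., and Mitra, S. (2023). Langevin Thompson sampling with logarithmic communication: Bandits and reinforcement learning. *ICML*. arXiv:2306.08803.
- Klivans, A., O'Donnell, R., and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.
- Livshyts, G. (2019). Some remarks about the maximal perimeter of convex sets with respect to probability measures. arXiv:1904.06814.
- Mazumdar, E., Pacchiano, A., Ma, Y.-A., Bartlett, P., and Jordan, M. (2020). On Thompson sampling with Langevin algorithms. arXiv:2002.10002.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, LNM 1807.
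- Ouyang, Y., Gagrani, M., Nayyar, A., and Jain, R. (2017). Learning unknown Markov decision processes: A Thompson sampling approach. *NeurIPS*.
- Phan, M., Abbasi-Yadkori, Y., and Domke, J. (2019). Thompson sampling with approximate inference. arXiv:1908.04970.
- Puterman, M. (1994). *Markov Decision Processes*. Wiley.
- Russo, D. (2019). Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*, 39.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. (2003). Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report.
- Xu, W., Dong, S., and Van Roy, B. (2022). Posterior sampling for continuing environments. arXiv:2211.15931.
- Zhu, Y., Duchi, J., and Van Roy, B. (2026). Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

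# Appendices

## A Standard Facts

**F1** (Bakry et al., 2014). If $X$ has density $e^{-U}$ with $\nabla^2U\succeq\kappa^{-1}I$, every centered 1-Lipschitz function of $X$ is sub-Gaussian with variance proxy $\kappa$. Under (2), it follows that $\|\theta-\mathbb E\theta\|_V$ has $L^2$ norm at most $\sqrt{\kappa d}$ and $L^6$ norm at most $C\sqrt{\kappa d}$.

**F2** (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12). If $\|x_t\|\le1$ and $V_t=I+\sum_{\tau<t}x_\tau x_\tau^\top$, then $\sum_{t\le T}\|x_t\|_{V_t^{-1}}^2\le2d\log(1+T/d)$. If $0\prec V\preceq V'$, then $\|x\|_{V^{-1}}^2\le(\det V'/\det V)\|x\|_{V'^{-1}}^2$.

**F3** (Ball, 1997, Lemma 2.2). If $\nu$ is uniform on the unit sphere, $x\ne0$ and $s\ge0$, then $\mathbb P(\langle\nu,x\rangle>s)\le\exp(-ds^2/(2\|x\|^2))$.

**F4** (Gaussian tails). For $0<\delta\le1$, $\mathbb P(\chi_d^2>d(1+\delta))\le e^{-d\delta^2/8}$. For $r>0$ and $h\ge0$, the standard normal tail $\bar\Phi$ satisfies
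$$\frac{e^{-r^2/2}}{\sqrt{2\pi}\,(r+1/r)}\le\bar\Phi(r)\le\frac{e^{-r^2/2}}{\sqrt{2\pi}\,r},\qquad\bar\Phi(r+h)\le e^{-rh}\bar\Phi(r).$$

**F5** (Puterman, 1994; Bartlett and Tewari, 2009). Let $P$ have diameter at most $D$. Equation (3) has a solution, and the constant in any solution is the optimal average reward. Every solution has span $\mathrm{sp}(h)=\max h-\min h\le2D\|\theta\|_\infty$. Moreover, $J(\theta,P)=\max_\mu\langle\mu,\theta\rangle$ over the finitely many vertices $\mu$ of the polytope of stationary state-action distributions.

**F6** (Weissman et al., 2003). The empirical law $\hat q$ of $n$ independent draws from a law $q$ on $S$ points satisfies $\mathbb P(\|\hat q-q\|_1\ge s)\le2^Se^{-ns^2/2}$.

## B Proof of the Multiplicative Posterior Sampling Lemma

**Lemma B.1.** Let $\rho=e^{-U}$ be as in Theorem 1. Let $\varphi(x)=\max_i(\langle\nu_i,x\rangle-\beta_i)$ for at most $N$ unit vectors $\nu_i$. If $\varepsilon\gamma(z)\le z/2$, then
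$$\rho(\varphi>0)\le2e^{4\varepsilon\gamma(z)}\rho(\varphi>\varepsilon)+2e^{-z}.$$

**Proof.** Write $\gamma=\gamma(z)$. Since $\gamma^2\ge z$, the hypothesis gives $\varepsilon\le\gamma/2$. Let $i(x)$ be the smallest index attaining $\varphi(x)$, and set $\alpha(x)=\langle\nabla U(x),\nu_{i(x)}\rangle$.

*Step 1: points with $\alpha\le\gamma$.* Let $\sigma(x)=x+\varepsilon\nu_{i(x)}$. This move raises the affine function with index $i(x)$ by $\varepsilon$, and every other one by at most $\varepsilon$. Hence $\varphi(\sigma(x))=\varphi(x)+\varepsilon$ and $i(\sigma(x))=i(x)$.

So $\sigma$ translates each cell $\{i(x)=i\}$ into itself. It is therefore injective and preserves Lebesgue measure. Smoothness gives $U(\sigma(x))\le U(x)+\varepsilon\alpha(x)+\varepsilon^2/2$. Thus
$$\rho(\varphi>0,\ \alpha\le\gamma)\le e^{\varepsilon\gamma+\varepsilon^2/2}\rho(\varphi>\varepsilon)\le e^{4\varepsilon\gamma}\rho(\varphi>\varepsilon).\tag{5}$$

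*Step 2: points with $\alpha>\gamma$, when $\gamma^2=2(z+\log N)$.* For each $i$ and $s$, smoothness gives
$$1=\int e^{-U(x-s\nu_i)}dx\ge\mathbb E_\rho\exp\big(s\langle\nabla U,\nu_i\rangle-s^2/2\big).$$
A Chernoff bound and a union bound give $\rho(\alpha>\gamma)\le Ne^{-\gamma^2/2}=e^{-z}$. Together with (5), this proves the lemma in this case.

*Step 3: points with $\alpha>\gamma$, when $\gamma^4=z(d+z)$.* For $|s|\le1/2$, the map $G_s(x)=x+s\nabla U(x)$ is a $C^1$ diffeomorphism of $\mathbb R^d$, because $s\nabla U$ is a contraction. Define
$$L_s(x)=U(G_s(x))-U(x)-\log\det(I+s\nabla^2U(x)).$$
By change of variables, $\rho(G_s(E))=\int_Ee^{-L_s}d\rho$ for every Borel set $E$. Taking $E=\mathbb R^d$ and applying Markov's inequality gives
$$\rho(-L_s>z)\le e^{-z}.\tag{6}$$

Put $f_1=\|\nabla U\|^2-\Delta U$ and $f_2=\|\nabla U\|^2/2+d$. Taylor's theorem, and $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, give
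$$|L_s-sf_1|\le s^2f_2,\qquad-L_{-1/2}\ge\tfrac38\|\nabla U\|^2-d\log2.\tag{7}$$

Let $s_0=\frac12\sqrt{z/(d+z)}$, and apply (6) with $s=-1/2$ and $s=-s_0$. By (7), outside a set of measure at most $2e^{-z}$,
$$f_2\le2(d+z),\qquad f_1\le z/s_0+s_0f_2\le3\gamma^2.$$

Now set $t=\varepsilon/\gamma$. The hypothesis gives $t\le z/(2\gamma^2)=s_0$. Outside the same set,
$$L_t\le tf_1+ts_0f_2\le4t\gamma^2=4\varepsilon\gamma.$$

Let $E=\{\varphi>0,\ \alpha>\gamma,\ L_t\le4\varepsilon\gamma\}$. For $x\in E$ we have $\varphi(G_t(x))\ge\varphi(x)+t\alpha(x)>\varepsilon$. Hence $\rho(\varphi>\varepsilon)\ge\rho(G_t(E))\ge e^{-4\varepsilon\gamma}\rho(E)$, and so
$$\rho(\varphi>0,\ \alpha>\gamma)\le e^{4\varepsilon\gamma}\rho(\varphi>\varepsilon)+2e^{-z}.$$
Adding (5) completes the proof. ∎

**Proof of Theorem 1.** Both claims are trivial if $\{J>v\}$ is empty or is all of $\mathbb R^d$. Otherwise, discard the constant pieces of $J$ and normalize the others to write $\{J>v\}=\{\varphi>0\}$, with $\varphi$ as in Lemma B.1. Since $\varphi$ is 1-Lipschitz, $\varphi(\theta)>\varepsilon$ implies $\varphi(\tilde\theta)>0$. This proves (a).

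For (b), observe that
$$\frac{\varepsilon\gamma(z)}z\le\min\left\{\Big(\frac{(\varepsilon^4d)^{1/3}}z\Big)^{3/4}+\sqrt{\frac{\varepsilon^2}z},\ \ \sqrt{\frac{2\varepsilon^2}z}+\frac{\varepsilon\sqrt{2\log N}}z\right\}.$$
The right side is at most $1/12$ when $z\ge400\Psi$. Write $\tilde q=\mathbb P(J(\tilde\theta)>v)$. For all such $z$, part (a) gives
$$\mathbb P(J(\theta)>v)\le2e^{z/3}\tilde q+2e^{-z}.$$
Take $z=400\Psi+\frac34\log(1/\tilde q)$, or let $z\to\infty$ if $\tilde q=0$. ∎

**Corollary B.2.** Let $\theta\sim e^{-U}$ satisfy (2) with $V\succeq I$, and let $\bar\theta=\mathbb E\theta$. Let $J$ be a maximum of at most $N$ affine functions whose slopes have norm at most one. If $\|\theta'-\theta\|_V\le1/\gamma_T$ almost surely, then for every fixed point $\theta^\circ$,
$$\mathbb E\big(J(\theta)-J(\theta^\circ)\big)_+\le2e^4\,\mathbb E\big(J(\theta')-J(\theta^\circ)\big)_++2\sqrt{\kappa d/T}+\|\theta^\circ-\bar\theta\|/T.$$

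**Proof.** Apply Theorem 1(a) in the coordinates $V^{1/2}\theta$, with $z=2+\log T$. Since $J$ is also 1-Lipschitz, for every $s>0$,
$$\mathbb P(J(\theta)>J(\theta^\circ)+s)\le2e^4\,\mathbb P(J(\theta')>J(\theta^\circ)+s)+\min\{1/T,\ \mathbb P(\|\theta-\theta^\circ\|>s)\}.$$
Integrate over $s$. By F1 and Chebyshev's inequality, the last term contributes at most
$$\|\theta^\circ-\bar\theta\|/T+\int_0^\infty\min\{1/T,\kappa d/s^2\}\,ds=\|\theta^\circ-\bar\theta\|/T+2\sqrt{\kappa d/T}.\qquad∎$$

## C Proofs of the Upper Bounds in Bandits

### C.1 Regret Decomposition

Fix a round and condition on the learner's past draws, actions and delivered rewards. Undelivered rewards have influenced none of these, so $\theta^*$ has conditional law $\rho$. In this appendix, expectations and $L^q$ norms are conditional unless we sum over rounds.

Let $\tilde a$ be the action played, and write
$$w=\|x_{\tilde a}\|_{V^{-1}},\qquad\bar\theta=\mathbb E\theta,\qquad\theta^\circ=\mathbb E\tilde\theta,$$
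$$Y=|\langle x_{\tilde a},\tilde\theta-\theta^\circ\rangle|,\qquad\bar Y=|\langle x_{\tilde a},\tilde\theta-\bar\theta\rangle|.$$

Jensen's inequality gives $\mathbb EJ(\tilde\theta)\ge J(\theta^\circ)$. The expected regret of the round is therefore
$$\mathrm{reg}=\mathbb EJ(\theta)-\mathbb EJ(\tilde\theta)+\mathbb E\langle x_{\tilde a},\tilde\theta-\bar\theta\rangle\le\mathbb E\big(J(\theta)-J(\theta^\circ)\big)_++\mathbb E\bar Y.\tag{8}$$
Since $J(\theta^\circ)\ge b_{\tilde a}+\langle x_{\tilde a},\theta^\circ\rangle$, we also have
$$\big(J(\tilde\theta)-J(\theta^\circ)\big)_+\le Y.\tag{9}$$
The batching rule and F2 give $\sum_tw_t^2\le4d\log(1+T/d)$ on every trajectory. By Cauchy–Schwarz,
$$\mathbb E\sum_{t\le T}\|w_t\|_{L^2}\le C\sqrt{dT\log T}.\tag{10}$$

### C.2 Regret Proofs

**Proof of Theorem 2.** Both $Y$ and $\bar Y$ are at most $w(\|\theta-\bar\theta\|_V+2\varepsilon)$. By Hölder's inequality and F1, their $L^{3/2}$ norms are at most
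$$y=\|w\|_{L^2}\big(C\sqrt{\kappa d}+2\varepsilon\big).$$
Apply Theorem 1(b) in the coordinates $V^{1/2}\theta$, followed by (9) and Markov's inequality:
$$\mathbb E\big(J(\theta)-J(\theta^\circ)\big)_+\le4e^{C\Psi}\int_0^\infty\mathbb P(Y>s)^{3/4}ds\le4e^{C\Psi}\int_0^\infty\min\{1,(y/s)^{9/8}\}\,ds=36e^{C\Psi}y.$$
Since $1+\varepsilon\le2e^\Psi$, inequality (8) gives $\mathrm{reg}\le Ce^{C\Psi}\sqrt{\kappa d}\,\|w\|_{L^2}$. Sum over rounds using (10). ∎

**Proof of Proposition 4.** Let $\hat\theta=\tilde\theta+\varepsilon V^{-1/2}Z$, and let $a$ be optimal for $\theta$. Then
$$J(\hat\theta)\ge J(\theta)-\varepsilon\|x_a\|_{V^{-1}}+\varepsilon\langle V^{-1/2}x_a,Z\rangle.$$
Given $(\theta,\tilde\theta)$, we thus have $J(\hat\theta)\ge J(\theta)$ with probability at least $\bar\Phi(1)>1/7$. Hence $\mathbb E(J(\theta)-v)_+\le7\,\mathbb E(J(\hat\theta)-v)_+$ for all $v$.

Apply (8) and (9) with $\hat\theta$ in place of $\tilde\theta$. This gives $\mathrm{reg}\le8\|w\|_{L^2}(\sqrt{\kappa d}+2\varepsilon+\varepsilon\sqrt d)$. Now use (10). ∎

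**Proof of Theorem 5(a).** Write $\delta=\delta_t$, and note that $\gamma_T\ge1$. Bound the contribution of $\theta'$ in the $V$-norm and that of $\zeta$ in the Euclidean norm. This gives
$$\max\{\mathbb EY,\mathbb E\bar Y\}\le\|w\|_{L^2}(\sqrt{\kappa d}+2)+2\delta,\qquad\|\theta^\circ-\bar\theta\|\le1+\delta.$$
By (9) and the Lipschitz property, $\mathbb E(J(\theta')-J(\theta^\circ))_+\le\mathbb EY+\delta$. Corollary B.2 and (8) then give
$$\mathrm{reg}\le C\big(\sqrt{\kappa d}\,\|w\|_{L^2}+\sqrt{\kappa d/T}+\delta\big).$$
Summing with (10) proves the first claim.

For an $(\varepsilon,p)$-accurate sampler, let $\theta'=\tilde\theta$ if $\|\tilde\theta-\theta\|_V\le1/\gamma_T$, and $\theta'=\theta$ otherwise. Since $V\succeq I$,
$$\mathbb E\|\zeta\|\le\mathbb E\big[\|\tilde\theta-\theta\|_V\,\mathbf 1\{\|\tilde\theta-\theta\|_V>1/\gamma_T\}\big]\le\varepsilon^p\gamma_T^{\,p-1}.\qquad∎$$

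## D Proofs of the Lower Bounds in Bandits

### D.1 A Polytope with a Thin Gaussian Exterior

Given unit vectors $\nu_1,\dots,\nu_M$ and $r\ge0$, define
$$K=\{x:\langle\nu_i,x\rangle\le r\text{ for all }i\},\qquad G(x)=\big(\max_i\langle\nu_i,x\rangle-r\big)_+.$$
Let $X\sim\mathcal N(0,I_d)$, and fix a sufficiently large absolute constant $C_0$.

**Lemma D.1.** Suppose that
$$u\ge C_0\log d,\qquad C_0u\le r^2,\qquad C_0r^4\le du.\tag{11}$$
Then there are $M\le e^{r^2/2}-1$ unit vectors for which the following hold.

(a) $\mathbb P(G(X)\ge1/r)\ge e^{-u}/(20r)$.

(b) $\mathbb P(\mathrm{dist}(X,K)>1152u/r)\le e^{-11u}$.

(c) If $p\ge1$ and $u\ge5p\log d$, then $\mathbb E\,\mathrm{dist}(X,K)^p\le C_pe^{-u}r^{-p-1}$.

**Proof.** Conditions (11) imply $r^2\le d/C_0^2$. Take $M=\lceil e^{r^2/2-u}\rceil$ independent uniform unit vectors, independent of $X$. Put
$$Z_i=\langle\nu_i,X\rangle,\qquad\delta=u/(2r^2)\le1/2,\qquad\mathcal B=\{x:\|x\|^2\le d(1+\delta)\}.$$
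By F3, for fixed $x\in\mathcal B$ and $h\ge-r$,
$$M\,\mathbb P(\langle\nu_1,x\rangle>r+h)\le2e^{r^2/2-u-(1-\delta)(r^2/2+rh)}=2e^{-3u/4-(1-\delta)rh}.\tag{12}$$
By F4, $\mathbb P(X\notin\mathcal B)\le\exp(-du^2/(32r^4))\le e^{-12u}$.

*Step 1: few constraints are nearly violated.* Let $I=\{i:Z_i>r-u/(4r)\}$. Given $X\in\mathcal B$, the size $|I|$ is binomial with mean at most $2e^{-u/2}$, by (12). Hence
$$\mathbb P(|I|\ge24\mid X)\le(2e^{-u/2})^{24}/24!\le e^{-12u}.$$
For such $X$, inequality (12) also gives $\mathbb P(G(X)>24u/r\mid X)\le e^{-12u}$. So the event $F=\{|I|\ge24\}\cup\{G(X)>24u/r\}$ has probability at most $3e^{-12u}$.

*Step 2: a violation is usually repaired by one projection.* On $\{Z_i>r\}$, let $X_i=X-(Z_i-r)\nu_i$, so that $\|X_i\|\le\|X\|$. Let $F_i$ be the event that $Z_i>r$ and that $X$ or $X_i$ violates some constraint $j\ne i$.

We have $\|X\|^2=Z_i^2+\chi_{d-1}^2$ with independent terms, and $4r^2\le d\delta/2$ by (11). So F4 gives
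$$\mathbb P(X\notin\mathcal B\mid Z_i>r)\le\mathbb P(Z_i>2r\mid Z_i>r)+e^{-d\delta^2/32}\le2e^{-u}.$$
The other directions are independent of $(X,\nu_i)$. Applying (12) with $h=0$ to $X$ and to $X_i$ yields
$$\mathbb P(F_i\mid Z_i>r)\le2e^{-u}+4e^{-3u/4}\le e^{-u/2}.$$
Let $Q=M\bar\Phi(r)$. Then $\sum_i\mathbb P(F_i)\le Qe^{-u/2}$, and F4 gives $e^{-u}/(4r)\le Q\le e^{-u}/r$.

*Step 3: fixing the directions.* By F3, all pairs $i\ne j$ satisfy $|\langle\nu_i,\nu_j\rangle|\le2r/\sqrt d\le1/4608$, except with probability $M^2e^{-2r^2}\le e^{-r^2}$. By Markov's inequality, we can fix directions that have this property and also satisfy
$$\mathbb P(F)\le12e^{-12u}\le e^{-11u},\qquad\sum_i\mathbb P(F_i)\le4Qe^{-u/2}.$$
From here on, only $X$ is random.

*Proof of (a).* The events $\{Z_i\ge r+1/r\}\setminus F_i$ are disjoint. Since $r$ is large, F4 gives $\bar\Phi(r+1/r)\ge\bar\Phi(r)/4$. Their total probability is thus at least $Q/4-4Qe^{-u/2}\ge Q/5$.

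*Proof of (b).* Outside $F$, let $X'=X-(48u/r)\sum_{i\in I}\nu_i$. For $j\in I$,
$$\langle\nu_j,X'\rangle\le r+\frac{24u}r-\frac{48u}r\Big(1-\frac{24}{4608}\Big)\le r.$$
For $j\notin I$,
$$\langle\nu_j,X'\rangle\le r-\frac u{4r}+\frac{48u}r\cdot\frac{24}{4608}=r.$$
Hence $X'\in K$, and $\|X-X'\|\le1152u/r$.

*Proof of (c).* On $\{Z_i>r\}\setminus F_i$ we have $X_i\in K$, so the distance is at most $Z_i-r$. By F4, these events contribute at most $C_pQr^{-p}$ in total.

On $\bigcup_iF_i$ the distance is at most $\|X\|$, because $0\in K$. By Hölder's inequality, this event contributes at most
$$(\mathbb E\|X\|^{8p})^{1/8}(4e^{-3u/2})^{7/8}\le C_pd^{p/2}e^{-21u/16}.$$
Finally, $d^{p/2}r^{p+1}\le d^{3p/2}\le e^{5u/16}$, which gives (c). ∎

### D.2 From Polytopes to Regret

Given $K$ and $\tau\in(0,1]$, consider the following instance with standard Gaussian prior and noise.

- The *safe* action has offset $\tau r$ and feature $0$. It comes first in the tie-breaking order.
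- The $M$ *risky* actions have offset $0$ and features $\tau\nu_i$.

The safe action is played exactly when $\tilde\theta\in K$. It reveals nothing about $\theta^*$, and its regret is $\tau G(\theta^*)$.

**Lemma D.2.** Suppose that $\mathbb P(G(X)\ge g)\ge q$ and $\mathbb P(\mathrm{dist}(X,K)>\varepsilon/\sqrt2)\le q'$, where $0<q'\le q/6$. If $T\ge1/q'$, there are a scale $\tau$ and an $(\varepsilon,\infty)$-accurate sampler such that, for every batching rule,
$$R_B(T)\ge\frac g7\sqrt{\frac{q^3T}{q'}}.$$

**Proof.** Let $m=\lceil2Tq'/q\rceil$, so that $m\le3Tq'/q\le T/2$. Set $\tau=m^{-1/2}$.

The sampler first draws $\theta$ from the exact posterior. If $V\preceq2I$ and $\mathrm{dist}(\theta,K)\le\varepsilon/\sqrt2$, it returns the Euclidean projection of $\theta$ onto $K$. Otherwise it returns $\theta$. Its error in the $V$-norm is at most $\varepsilon$.

While fewer than $m$ risky plays have occurred, $V\preceq(1+m\tau^2)I=2I$. Each of the first $m$ risky plays therefore requires an exact draw with $\mathrm{dist}(\theta_t,K)>\varepsilon/\sqrt2$.

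Each exact draw $\theta_t$ has the prior as its unconditional law. The expected number of such draws is thus at most $Tq'$. By Markov's inequality, the probability of $m$ or more risky plays is at most $q/2$.

With probability at least $q/2$, then, we have $G(\theta^*)\ge g$ and the safe action is played at least $T/2$ times. Hence $R_B(T)\ge qT\tau g/4$. Substituting $\tau\ge\sqrt{q/(3Tq')}$ proves the claim. ∎

**Proof of Theorem 3.** Set
$$r=\min\Big\{\big(\varepsilon d/(2000C_0)\big)^{1/3},\ \sqrt{\log N}\Big\},\qquad u=\varepsilon r/2000.$$
Then $\Psi\asymp\varepsilon^2+\varepsilon r$, with absolute constants.

*Case $r\ge C_0\varepsilon$.* Here $\Psi\asymp u$. The hypothesis $\Psi\ge C\log d$ gives the first condition of (11). The second follows from $r\ge C_0\varepsilon$, and the third from the definition of $r$.

Lemma D.1 gives an instance with $M+1\le e^{r^2/2}\le N$ actions. Since $1152u/r<\varepsilon/\sqrt2$, Lemma D.2 applies with $g=1/r$, $q=e^{-u}/(20r)$ and $q'=e^{-11u}$. For $T\ge e^{11u}$, it gives
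$$R_B(T)\ge\frac{e^{4u}\sqrt T}{7\cdot20^{3/2}r^{5/2}}\ge e^{2u}d\sqrt T.$$
The last step uses $r\le\sqrt d$ and $u\ge C_0\log d$.

*Case $r<C_0\varepsilon$.* Here $\Psi\asymp\varepsilon^2$. Apply Lemma D.2 to the half-space $K=\{x_1\le0\}$, with $g=1$, $q=1/7$ and $q'=e^{-\varepsilon^2/4}$. For $T\ge e^{\varepsilon^2/4}$, it gives $R_B(T)\ge ce^{\varepsilon^2/8}\sqrt T$. This is at least $e^{\varepsilon^2/16}d\sqrt T$, because $\varepsilon^2$ exceeds a large multiple of $\log d$. ∎

**Proof of Theorem 5(b).** Let $\lambda=p\log(1/\varepsilon)$ and $r(u)=(du/C_0)^{1/4}$. Choose the constants in the theorem so that
$$2C_0p\log d\le\lambda\le d/(2C_0^3).$$
Then every $u\in[\lambda/2,2\lambda]$ satisfies (11) with $r=r(u)$, and also $u\ge5p\log d$.

Let $f(u)=C_pe^{-u}r(u)^{-p-1}$, where $C_p\ge1$ is the constant of Lemma D.1(c). For $d\ge C_p$,
$$f(\lambda/2)\ge e^{-\lambda/2}d^{-p}\ge e^{-\lambda},\qquad f(2\lambda)\le C_pe^{-2\lambda}\le e^{-\lambda}.$$
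By continuity, $f(u)=\varepsilon^p$ for some $u$ in this interval. Use the corresponding polytope, with $\tau=1$.

When $V=I$, the posterior equals the prior, and the sampler returns the projection of an exact draw onto $K$. Otherwise it samples exactly. By Lemma D.1(c), this sampler is $(\varepsilon,p)$-accurate. The learner plays the safe action forever, so Lemma D.1(a) gives
$$R_B(T)=T\,\mathbb EG(X)\ge\frac{Te^{-u}}{20r^2}=\frac{T\varepsilon^pr^{p-1}}{20C_p}.$$
Since $r^4\ge d\log(1/\varepsilon)/(2C_0)$, the claim follows. ∎

## E Proof of the Regret Bound in Average-reward MDPs

**Proof of Theorem 6.** In period $k$, couple the sampled model with an exact posterior draw $(\theta_k,P_k)$. Let $\mathcal H_k$ be the history at the start of the period, $n_k$ the visit counts, $V_k=\mathrm{diag}(1+n_k)$ and $\bar\theta_k=\mathbb E[\theta^*\mid\mathcal H_k]$.

The prior and the likelihood both factorize over rewards and transitions. Given $\mathcal H_k$, the draws $\theta_k$ and $P_k$ are therefore independent, and the law of $\theta_k$ satisfies (2). We drop the index $k$ when the period is fixed.

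*Step 1: truncation.* Modify the sampler so that it returns the exact draw whenever the distance (4) exceeds $\eta$ or $\|\theta\|_\infty>B$. In each period, the first event has probability at most $e^{-p}\le T^{-3}$, by Markov's inequality. The second has probability at most $2SA\,T^{-8}\le T^{-3}$, by F1, because $\theta$ has the prior as its unconditional law.

The original and modified runs can thus be coupled to agree with probability at least $1-2T^{-2}$. Each has regret at most $2T\|\theta^*\|_\infty$ in absolute value. By Cauchy–Schwarz, their Bayesian regrets differ by at most $CB$. We analyze the modified run.

*Step 2: moving the transition error into the rewards.* Let $(\tilde J,\tilde h)$ be the solution of (3) used by the algorithm. Define
$$\theta'=\tilde\theta+(\tilde P-P)\tilde h.$$
Then $\theta'+P\tilde h=\tilde\theta+\tilde P\tilde h$. So $(\tilde J,\tilde h)$ also solves (3) for the model $(\theta',P)$, with the same maximizing actions. By F5, $J(\theta',P)=\tilde J$.

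If the draw was replaced in Step 1, then $\theta'=\theta$. Otherwise $\|\tilde\theta\|_\infty\le B+1$, so $\mathrm{sp}(\tilde h)\le H$ and $\|\theta'-\theta\|_V$ is at most the distance (4). In both cases,
$$\|\theta'-\theta\|_V\le\eta\le1.$$

*Step 3: applying the multiplicative lemma.* Condition on $(\mathcal H_k,P)$. Put $\theta^\circ=\mathbb E[\theta'\mid\mathcal H_k,P]$, so that $\|\theta^\circ-\bar\theta\|_V\le1$. Let $(J^\circ,h^\circ)$ solve (3) for $(\theta^\circ,P)$.

By F5, Corollary B.2 applies to $J(\cdot,P)$ with $d=SA$, because $\eta\le1/\gamma_T$ for every value of $N$. Jensen's inequality gives $\mathbb E[\tilde J\mid\mathcal H_k,P]\ge J^\circ$. Since $(\theta,P)$ has the same law as $(\theta^*,P^*)$,
$$\mathbb E\big[J(\theta^*,P^*)-\tilde J\big]\le2e^4\,\mathbb E(\tilde J-J^\circ)_++3\sqrt{\kappa SA/T}.\tag{13}$$

*Step 4: passing to the observed trajectory.* For each $t$ in the period, the optimality equations give
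$$\tilde J-\theta^*(s_t,a_t)=(\theta'-\theta^*)(s_t,a_t)+(P\tilde h)(s_t,a_t)-\tilde h(s_t),\tag{14}$$
$$\tilde J-J^\circ\le(\theta'-\theta^\circ)(s_t,a_t)+\big(P(\tilde h-h^\circ)\big)(s_t,a_t)-(\tilde h-h^\circ)(s_t).\tag{15}$$

Let $\mathcal G_k$ be generated by $\mathcal H_k$, the true model and the draws of period $k$. We use the usual telescoping argument, as in Ouyang et al. (2017). For any $\mathcal G_k$-measurable function $f$ on states, with sums over the period,
$$\mathbb E\Big[\sum_t\big((Pf)(s_t,a_t)-f(s_t)\big)\,\Big|\,\mathcal G_k\Big]\le\mathrm{sp}(f)\Big(1+\mathbb E\Big[\sum_t\|(P-P^*)(\cdot|s_t,a_t)\|_1\,\Big|\,\mathcal G_k\Big]\Big).\tag{16}$$
Indeed, $(P^*f)(s_t,a_t)$ is the conditional mean of $f(s_{t+1})$.

Define
$$B_*=1+\max_k\max\{\|\theta_k\|_\infty,\|\bar\theta_k\|_\infty\},$$
$$\Xi_1=\max_{k,s,a}\sqrt{1+n_k(s,a)}\,\big(|\theta_k-\bar\theta_k|+|\theta^*-\bar\theta_k|\big)(s,a),$$
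$$\Xi_2=\max_{k,s,a}\sqrt{1+n_k(s,a)}\,\|(P_k-P^*)(\cdot|s,a)\|_1.$$
By F5, the spans of $\tilde h$ and $h^\circ$ are at most $2DB_*$. The first terms on the right of (14) and (15) are at most $(\Xi_1+2)/\sqrt{1+n_k(s_t,a_t)}$.

Sum (14) and (15) over the period, condition on $\mathcal G_k$, and apply (16). The quantity $\tilde J-J^\circ$ is $\mathcal G_k$-measurable and the resulting upper bound is nonnegative. That bound therefore also controls $(\tilde J-J^\circ)_+$. The period lengths are deterministic, so combining with (13) gives
$$R_B(T)\le C\,\mathbb E\Big[(1+\Xi_1+DB_*\Xi_2)\,\Sigma+DB_*\lceil T/\ell\rceil\Big]+3\sqrt{\kappa SAT}.\tag{17}$$
Here $\Sigma=\sum_{t\le T}(1+n_{k(t)}(s_t,a_t))^{-1/2}$, and $k(t)$ is the period containing $t$.

*Step 5: counting and concentration.* At the $j$-th visit to a pair, its count at the start of the period is at least $j-\ell$. On every trajectory, therefore,
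$$\Sigma\le SA\ell+2\sqrt{SAT}\le4\sqrt{SAT},\qquad\lceil T/\ell\rceil\le2\sqrt{SAT}.$$

The maxima defining $B_*$ and $\Xi_1$ involve $O(T^2)$ variables, which are sub-Gaussian with variance proxy $\kappa$ after centering. This follows from F1, together with Jensen's inequality for $\bar\theta_k$. Hence $\mathbb EB_*^2\le CB^2$ and $\mathbb E\Xi_1\le CB$.

Let $\hat P_k$ be the empirical kernel, defined arbitrarily at unvisited pairs. Apply F6 with a union bound over the possible counts. For each $k,s,a$ and $y>2$,
$$\mathbb P\Big(\sqrt{1+n_k(s,a)}\,\|(P^*-\hat P_k)(\cdot|s,a)\|_1>y\Big)\le T2^Se^{-y^2/4}.$$
The same bound holds with $P_k$ in place of $P^*$, because $(\mathcal H_k,P_k)$ and $(\mathcal H_k,P^*)$ have the same law. A further union bound gives $\mathbb E\Xi_2^2\le C(S+\log T)$.

Substituting these estimates in (17) and applying Cauchy–Schwarz,
$$R_B(T)\le CH\sqrt{(S+\log T)\,SAT}\le CHS\sqrt{AT\log T}.\qquad∎$$
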